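\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsthm,amssymb,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{\textbf{The number of differentiations needed for efficient two-step inference in ordinary differential equation models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A regression function that solves an ordinary differential equation (ODE) also solves the higher order equations obtained by differentiating it. Appending these leaves the model unchanged, but it changes the two-step method, which minimizes an integrated pointwise residual along a nonparametric fit. We determine how many differentiations are needed to make this method asymptotically efficient when the initial values are unknown. For a generic scalar equation of any order with $p$ parameters the number is $p-1$, $p$ or $p+1$, and each value occurs on an open set of models. After $p+1$ differentiations, a rewriting of the equation that does not depend on the data gives a Bernstein-von Mises theorem with the efficient covariance. With only $p$, there are open sets of models on which every pointwise criterion loses an arbitrarily large factor. For a generic system of $d$ equations the number lies between $\lceil (p-1)/d\rceil$ and $\lfloor p/d\rfloor+1$. For the van der Pol limit cycle observed on a window of length $T$, outside a discrete set of parameter values, the best criterion loses a factor of order $T^2$ with zero or one differentiation and loses nothing with two.
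\end{abstract}

\section{Introduction}
Suppose that noisy values of a function $f:[0,1]\to\R^d$ are observed, and that
\begin{equation}\label{ode}
F\big(t,f(t),f'(t),\ldots,f^{(q)}(t),\theta\big)=0
\end{equation}
with an unknown $\theta\in\R^p$ and unknown initial values. \citet{BGhigher} call $F$ the binding function. Their two-step method draws $f$ from a spline posterior and maps each draw to the minimizer over $\theta$ of $\int_0^1\|F\|^2w\,dt$, where the weight $w$ vanishes to order $q$ at both ends. The resulting posterior is asymptotically normal at the rate $n^{-1/2}$, but its covariance generally exceeds the information bound.

The model does not determine its binding function. In the same paper a second order equation for blood glucose is found by differentiating a first order system, and one can go on differentiating. For instance, a solution of the van der Pol equation $f''+\theta(f^2-1)f'+f=0$ also satisfies
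\[
f'''+\theta\{(f^2-1)f''+2f(f')^2\}+f'=0 .
\]
Such consequences have no effect on the likelihood, but they do affect the two-step posterior. We therefore ask whether the inefficiency can be removed by writing the same ODE as an equation of higher order, and by how much the order must be raised.

The two-step method goes back to \citet{Varah}. Its $\sqrt n$ theory is due to \citet{Brunel} and \citet{GK} and, in the Bayesian form, to \citet{BGtwo}. \citet{AM} recently obtained the $\sqrt n$ rate for a debiased version with a neural network in the first step. Known routes to efficiency give up the criterion or the two-step structure. They use generalized profiling \citep{QZ}, projection on numerical solutions \citep{BGeff} or a Le Cam correction \citep{DG}. \citet{BCD} replace the pointwise residual by orthogonality conditions against test functions and optimize their weighting. \citet{Tan} find that higher derivatives increase the bias of gradient matching and remove them with a Green's function. In the opposite direction, \citet{Yu} add derivatives of the residual to the loss of a physics-informed network and report numerical gains. We know of no result on the efficiency that such derivatives make possible, and of no lower bound that holds for all ways of writing the equation.

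Here we show that $\lfloor p/d\rfloor+1$ differentiations suffice for generic models and that no smaller number does. The lower bounds cover every smooth nonnegative pointwise criterion that vanishes on the solutions and has a regular linearization, whatever its weights. In the borderline case we give a necessary and sufficient condition in the form of finitely many linear matrix inequalities. The construction adds a total derivative to a quadratic integrand, which is Legendre's device from the calculus of variations \citep[Chapter 5]{GF}. Repeated differentiation and dimension counts are familiar in the study of identifiability \citep{LG,Sontag}. In our problem $\theta$ is identified and $\sqrt n$-estimable from the start, and the count concerns the variance.

Section \ref{notation} fixes notation and Section \ref{prelim} introduces the differentiated equations. The model and the prior are in Section \ref{model}, and the class of procedures is in Section \ref{method}. Section \ref{results} states the general theorems, Section \ref{vdp} treats the van der Pol oscillator, and Section \ref{proofs} contains all proofs.

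\section{Notations and preliminaries}\label{notation}
Smooth means infinitely differentiable up to the boundary, and spaces of smooth functions carry the topology of uniform convergence of each derivative. For a vector or matrix valued function $z$, the jet $j^rz$ is obtained by stacking $z,z',\ldots,z^{(r)}$ vertically. Integrals without limits are over $[0,1]$. We write $\langle y,z\rangle_g=\int y^Tz\,g$, which is a matrix if $y$ and $z$ are matrices. The $L_2$ norm is $\|\cdot\|_2$ and the $L_2$ Sobolev spaces are $\mathcal H^s$. Symmetric matrices are ordered by $\prec$ and $\preceq$, and monotonicity refers to this order. The unit vectors are $e_a$, the adjugate is $\adj$ and the empirical measure is $\mathbb P_n$.

Put $w_s(t)=t^s(1-t)^s$. A smooth function is \emph{divisible by} $w_s$ if it vanishes at $0$ and $1$ together with its first $s-1$ derivatives. By Taylor's formula the quotient is then smooth, depends continuously on the function, and inherits smooth dependence on parameters.

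\section{Preliminaries of differentiated equations}\label{prelim}
Let $q\ge1$ and $F(t,j^qf,\theta)=f^{(q)}-H(t,j^{q-1}f,\theta)$, with $H$ smooth on $[0,1]\times\R^{dq}\times\R^p$. For $\tau=(\theta,c)$ let $f_\tau$ be the solution with $j^{q-1}f_\tau(0)=c$. It exists on $[0,1]$ for an open set of $\tau$ and is smooth in $(t,\tau)$. Fix $\tau_0=(\theta_0,c_0)$ in this set and write $f_0=f_{\tau_0}$.

Throughout, $r\geq0$ is the number of differentiations and $s=q+r$. Define the binding function $F_r$ of order $s$ by
\[
F_r(t,j^sf(t),\eta)=j^r\big[F(\cdot,j^qf(\cdot),\eta)\big](t).
\]
The equation $F_r=0$ has the same solutions as \eqref{ode}. The linearization of $F$ at $(f_0,\theta_0)$ has the form $(h,v)\mapsto Lh+\phi v$. Here $L$ is a linear differential operator of order $q$ with leading coefficient $I_d$ and formal adjoint $L^*$, and
\[
\phi(t)=\partial_\theta F(t,j^qf_0(t),\theta_0)\in\R^{d\times p}.
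\]
Put $J_r=j^r\phi$ and $Z_r(t)=\ker J_{r-1}(t)$, with $Z_0(t)=\R^p$. Thus $v\in Z_r(t)$ means that $\phi v$ vanishes to order at least $r$ at $t$.

\section{Model description and prior specification}\label{model}
We observe $Y_i=f_0(X_i)+\varepsilon_i$, $i=1,\ldots,n$. The $X_i$ are i.i.d.\ with a smooth positive density $g$ on $[0,1]$. The errors are i.i.d., independent of the $X_i$, with mean zero and covariance $\sigma_0^2I_d$, $\sigma_0>0$. The point $\theta_0$ is interior to a compact set $\Theta$. We assume identifiability in the following sense: the columns of $\phi$ are linearly independent functions, and $\theta_0$ is the only $\eta\in\Theta$ with $F(\cdot,j^qf_0,\eta)\equiv0$.

The prior is that of \citet{BGhigher}, applied to each coordinate. Thus $f=\sum_l\beta_lB_l$, where the $B_l$ are the B-splines of order $m$ on $k=k_n$ equal subintervals. The working error law is $N(0,\sigma^2I_d)$, the coefficients have the law $N(0,\sigma^2n^2k^{-1}I)$ given $\sigma$, and $\sigma^2$ is inverse gamma with fixed parameters $a_0,b_0$. We denote the posterior by $\Pi_n$ and the posterior mean of $f$ by $\hat f$.

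We need the information bound in a dual form. Let $\G\phi$ be the solution $y$ of
\[
Lg^{-1}L^*y=\phi,\qquad j^{q-1}y(0)=j^{q-1}y(1)=0 .
\]
A solution of the homogeneous problem has $\int\|L^*y\|^2/g=0$ and hence vanishes. So $\G$ is well defined and is bounded from $L_2$ to $\mathcal H^{2q}$. The function $\ell=-g^{-1}L^*\G\phi$ satisfies $L\ell+\phi=0$, as does $\partial_\theta f_\tau$ at $\tau_0$. It is also $g$-orthogonal to $\ker L$, which is spanned by the columns of $\partial_cf_\tau$. Hence $\ell$ is the residual of $\partial_\theta f_\tau$ after projection on $\partial_c f_\tau$. Put
\[
\I=\langle\ell,\ell\rangle_g=\int\phi^T\G\phi\succ0 .
\]
Then $\sigma_0^2\I^{-1}$ is the asymptotic covariance of nonlinear least squares for $\theta$ when $c$ is unknown. It is the information bound for Gaussian errors, and efficiency will always refer to it.

\section{Methodology}\label{method}
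\subsection{Local criteria}
A \emph{local criterion of degree $r$} is a smooth function $\Lambda\ge0$ on $[0,1]\times\R^{d(s+1)}\times\R^p$ such that $\Lambda(t,j^sf_\tau(t),\theta)=0$ for all $t$ and all $\tau=(\theta,c)$ near $\tau_0$. Its two-step posterior is the law under $\Pi_n$ of any measurable choice of
\[
\vartheta(f)\in\arg\min_{\eta\in\Theta}\int\Lambda(t,j^sf(t),\eta)\,dt .
\]
The class contains $w\|\tilde F\|^2$ for every smooth $w\geq 0$ and every smooth scalar or vector binding function $\tilde F$ of order $q+r$ that the solutions satisfy. The method of \citet{BGhigher} has degree $0$.

Lemma \ref{lin} below shows that the quadratic Taylor term of $\Lambda(t,j^s(f_0+h),\theta_0+v)$ is
\begin{equation}\label{hess}
[j^r(Lh+\phi v)]^T\,W(t)\,[j^r(Lh+\phi v)]
\end{equation}
for a smooth matrix function $W\succeq0$ of size $d(r+1)$. We call any such function a \emph{weight} of degree $r$. Every weight arises, from $\Lambda=F_r^TWF_r$. A weight is \emph{regular} if $M=\int J_r^TWJ_r\succ0$ and there is a smooth $d\times p$ function $u$, divisible by $w_q$, such that
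\begin{equation}\label{reg}
\int (j^rz)^TWJ_r=\int z^TuM\qquad\text{for all smooth }z:[0,1]\to\R^d.
\end{equation}
We call $u$ the \emph{instrument} of $W$. It is unchanged when $W$ is multiplied by a positive constant. Taking for $z$ the columns of $\phi$ shows that $u$ lies in
\[
\mathcal U=\Big\{u\text{ smooth and divisible by }w_q:\ \int\phi^Tu=I_p\Big\}.
\]
By integration by parts, \eqref{reg} holds whenever $M\succ0$ and $W$ is divisible by $w_s$. This is the boundary condition of \citet{BGhigher} for an equation of order $s$. In general \eqref{reg} says that the linearization of $\vartheta$ contains no boundary values of $h$ or its derivatives. Such terms are not continuous in $L_2$, and they lead to the nonparametric rates found by \citet{Brunel}.

A criterion is \emph{admissible} if its weight is regular and $\theta_0$ is the only zero of $\int\Lambda(t,j^sf_0,\cdot)\,dt$ in $\Theta$. The second condition holds for $F_r^TWF_r$ if $W\succ0$ on $(0,1)$, as is the case for all weights that we construct.

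\subsection{Loss of efficiency}
For $u$ divisible by $w_q$ put $V(u)=\int(L^*u)^T(L^*u)/g$. Gronwall's inequality gives
\begin{equation}\label{coer}
\|u\|_{\mathcal H^q}^2\lesssim\tr V(u).
\end{equation}
Let $u_*=\G\phi\,\I^{-1}\in\mathcal U$. For $u\in\mathcal U$ we have $\int(L^*u_*)^TL^*(u-u_*)/g=\I^{-1}\int\phi^T(u-u_*)=0$, so
\begin{equation}\label{pyth}
V(u)=\I^{-1}+V(u-u_*).
\end{equation}
Theorem \ref{bvm} identifies $\sigma_0^2V(u)$ as the limiting covariance. We therefore define
\begin{align*}
\lambda_r&=\inf\{\operatorname{maxeig}(\I V(u)):u\text{ is the instrument of a regular weight of degree }r\},\\
\kappa&=\inf\{r:u_*\text{ is the instrument of a regular weight of degree }r\}.
\end{align*}
Thus $\lambda_r\geq1$ is the unavoidable inflation of variance after $r$ differentiations, in the worst direction, and $\kappa$ is the number of differentiations needed for efficiency. Both depend only on $(L,g,\phi)$. Since weights can be padded with zeros, $\lambda_r$ is nonincreasing in $r$.

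\section{Main results}\label{results}
\subsection{Limit theory for local criteria}
\begin{lemma}\label{lin}
Every local criterion has a quadratic term of the form \eqref{hess}. If the criterion is admissible with instrument $u$, then $\vartheta$ is twice continuously differentiable near $f_0$ in $C^s[0,1]$, $\vartheta(f_0)=\theta_0$, and its derivative at $f_0$ is $\Gamma(h)=\langle\gamma,h\rangle_g$ with $\gamma=-g^{-1}L^*u$.
\end{lemma}

The next theorem carries Theorem 3 of \citet{BGhigher} over to this class of criteria, for a correctly specified equation.

\begin{theorem}\label{bvm}
Take an admissible criterion with instrument $u$. Let $m>2s+2$ and $n^{1/(2m)}\ll k_n\ll n^{1/(4s+4)}$, and put $\hat\theta=\vartheta(\hat f)$. Then $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\gamma(X_i)^T\varepsilon_i+o_P(1)$ and
\[
\big\|\Pi_n\big(\sqrt n(\vartheta(f)-\hat\theta)\in\cdot\big)-N\big(0,\sigma_0^2V(u)\big)\big\|_{TV}=o_P(1).
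\]
\end{theorem}

\subsection{Efficient binding functions}
\begin{theorem}\label{suff}
Let $r\ge1$.

(a) If $J_{r-1}(t)$ has rank $p$ for every $t\in[0,1]$, then every $u\in\mathcal U$ is the instrument of a regular weight $w_sW_0$ of degree $r$, with $W_0$ smooth and positive definite on $[0,1]$. In particular $\kappa\le r$.

(b) Let $\mathcal K$ be a compact set of values of $\tau_0$ at each of which this rank condition and the assumptions of Section \ref{model} hold. There is a smooth positive definite matrix function $A(t,j^{q-1}f,\eta)$, depending only on $F$, $g$, $r$ and $\mathcal K$, with the following property. For the binding function $\tilde F=AF_r$, the criterion $w_s\|\tilde F\|^2$ is admissible with instrument $u_*$ at every $\tau_0\in\mathcal K$. Hence Theorem \ref{bvm} holds for it with the covariance $\sigma_0^2\I^{-1}$.
\end{theorem}

\begin{remark}
If $\phi$ is real analytic on $[0,1]$, then $\kappa<\infty$. Indeed, linear independence gives $Z_r(t)=\{0\}$ for some $r$ depending on $t$. This persists near $t$, and $[0,1]$ is compact. In the unforced glucose equation $f''+\theta_1f'+\theta_2f=0$, the entries of $\phi=(f_0',f_0)$ are independent solutions of one second order linear equation. Their Wronskian has no zero, so $\kappa\le2$.
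\end{remark}

\begin{remark}\label{pilot}
The function $A$ is defined through the flow of the ODE. One can instead compute $W_0$ once, at a pilot value $\tilde\tau$, and use the criterion $w_sF_r^TW_0F_r$ for all posterior draws. This takes one initial value problem and one linear boundary value problem. The ordinary two-step estimate together with $j^{q-1}\hat f(0)$ is an adequate pilot, as we verify after the proof of Theorem \ref{suff}. All these statements are asymptotic. A larger $r$ narrows the range of $k_n$ in Theorem \ref{bvm}, and we make no claim about small samples.
\end{remark}

The obstruction to efficiency at lower degrees is the following.

\begin{lemma}\label{nec}
Let $W$ be a regular weight of degree $r$ with instrument $u$. Put $K(t)=\int_0^t\phi^Tu$ and $\Sigma(t)=\int_0^tJ_r^TWJ_r$. Then $\Sigma$ is symmetric and nondecreasing from $0$ to $M$, and
\begin{equation}\label{star}
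v^T\Sigma(t)=v^TK(t)M\qquad\text{for all }t\in[0,1]\text{ and }v\in Z_r(t).
\end{equation}
\end{lemma}

To interpret this, shift the parameter by $v$ on $[0,t]$ only. The response of the linear functional $\Gamma$ is $K(t)^Tv$. When $v\in Z_r(t)$, the switch creates no jump in the first $r-1$ derivatives of the residual. A local criterion must then respond with $M^{-1}\Sigma(t)v$, which is a matrix weighted average of $v$ and $0$ in the sense of \citet{CL}. The efficient estimator need not behave in this way. In the borderline case $dr=p$ there is no other obstruction.

\begin{theorem}\label{lmi}
Let $dr=p$. Suppose that the zeros $t_1<\cdots<t_l$ of $\det J_{r-1}$ are simple and lie in $(0,1)$, and let $v_i$ span $Z_r(t_i)$. A function $u\in\mathcal U$ is the instrument of a regular weight of degree $r$ that is positive definite on $(0,1)$ if and only if there are symmetric matrices with
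\[
0\prec\Sigma_1\prec\cdots\prec\Sigma_l\prec M,\qquad v_i^T\Sigma_i=v_i^TK(t_i)M\quad(i=1,\ldots,l).
\]
\end{theorem}

For $d=p=1$ and a $\phi$ with only simple interior zeros, the picture is as follows. Without differentiation, $\phi u$ must be nonnegative at every point. After one differentiation it is enough that $\phi u$ has a positive integral over each interval on which $\phi$ keeps its sign, taken between successive zeros or endpoints. After two there is no restriction.

\subsection{The number of differentiations}
Adding $\delta(t)(\theta-\theta_0)$ to $F$ replaces $\phi$ by $\phi+\delta$ and changes neither $f_0$ nor $L$. We may therefore fix $L$ and $g$ and let $\phi$ range over the set $\mathscr C$ of smooth $d\times p$ functions with linearly independent columns. Generic means belonging to an open dense subset of $\mathscr C$.

\begin{theorem}\label{count}
Fix $d$, $p$, $q$, $L$ and $g$.

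(a) For generic $\phi$,
\[
\lceil (p-1)/d\rceil\le\kappa\le\lfloor p/d\rfloor+1 .
\]
More precisely, the rank condition of Theorem \ref{suff} holds for $r=\lfloor p/d\rfloor+1$, and $\lambda_r>1$ for $r<\lceil(p-1)/d\rceil$. In particular, $\kappa=\lceil p/d\rceil$ generically if $d$ divides neither $p$ nor $p-1$.

(b) For every $C<\infty$ there is a nonempty open subset of $\mathscr C$ on which $\lambda_r\ge C$ for all $r\le\lfloor p/d\rfloor$.

(c) Let $d=1$, $Lh=h^{(q)}$ and $g=1$. Then $\kappa$ takes each of the values $p-1$, $p$ and $p+1$ on a nonempty open subset of $\mathscr C$.
\end{theorem}

\section{The van der Pol oscillator}\label{vdp}
The open sets in Theorem \ref{count}(b) are built from rapidly varying functions, but large losses also occur in a standard model. Let $F=f''+\theta(f^2-1)f'+f$, so that $d=p=1$. For $\theta>0$ there is a unique periodic orbit, whose period we denote by $\rho(\theta)$. Let $f_0$ follow this orbit and let the design be uniform on $[0,T]$. After rescaling time this is a model as in Section \ref{model}. We write $\lambda_r(T)$ for its losses, which refer to the limit $n\to\infty$ at fixed $T$.

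\begin{theorem}\label{osc}
For all $\theta_0>0$ and $T>0$ we have $\kappa\le2$, so that $\lambda_2(T)=1$. If $\rho'(\theta_0)\neq0$, which holds outside a discrete subset of $(0,\infty)$, then
\[
\lambda_0(T)\asymp\lambda_1(T)\asymp T^2\qquad(T\to\infty).
\]
\end{theorem}

On a long window, then, no weight and no rewriting as an equation of order two or three improves on the ordinary method by more than a constant factor. A fourth order form of the same equation gains a factor of order $T^2$.

\begin{remark}
The simulation in \citet{BGhigher} concerns the same equation on a short window. There the Runge-Kutta methods are given the initial values, which no local criterion uses. That is a separate source of difference between the methods. Already for $f^{(q)}=\theta$ with a uniform design, not knowing the initial values multiplies the efficient standard deviation by $\binom{2q}{q}$. This is the ratio of the $L_2$ norms of $t^q$ and of the monic Legendre polynomial of degree $q$ on $[0,1]$.
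\end{remark}

\section{Proofs}\label{proofs}
\begin{proof}[Proof of Lemma \ref{lin}]
The linear map $\pi_t:(j^sh(t),v)\mapsto j^r(Lh+\phi v)(t)$ is block triangular with identity diagonal in $h^{(q)}(t),\ldots,h^{(s)}(t)$. So it has a right inverse that is smooth in $t$, and its kernel has dimension $dq+p$. This kernel contains the range of the derivative of $\tau\mapsto(j^sf_\tau(t),\theta)$ at $\tau_0$. That derivative is injective, by uniqueness for the equation $Lh=0$, so the two spaces coincide. Now $\Lambda$ is nonnegative and vanishes on these jets. Hence its gradient at $(j^sf_0(t),\theta_0)$ is zero, and its Hessian is positive semidefinite and vanishes on $\ker\pi_t$. The Hessian therefore factors through $\pi_t$, which gives \eqref{hess}.

The function $R(f,\eta)=\int\Lambda(t,j^sf,\eta)\,dt$ is smooth on $C^s[0,1]\times\R^p$. As $f\to f_0$, $R(f,\cdot)$ converges uniformly on $\Theta$. By admissibility all its minimizers tend to $\theta_0$, and so they eventually solve $\partial_\eta R=0$. Since $\partial^2_\eta R(f_0,\theta_0)=2M\succ0$, the implicit function theorem shows that $\vartheta$ is smooth near $f_0$. Its derivative at $f_0$ is
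\[
h\mapsto-M^{-1}\int J_r^TWj^r(Lh)=-\int u^TLh=-\int(L^*u)^Th .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{bvm}]
In this proof $O_P$ and $o_P$ refer to the joint law of the data and a posterior draw. Let $\mathcal S_n$ be the spline space and let $\beta(h)$ be the coefficient vector of $h\in\mathcal S_n$. We use three standard facts \citep{deBoor,Schumaker}:
\[
\|h\|_2^2\asymp\|\beta(h)\|^2/k,\qquad\|h\|_{C^s}\lesssim k^{s+1/2}\|h\|_2,\qquad\|f_n-f_0\|_{C^i}\lesssim k^{i-m}\quad(i\le s),
\]
the first two for all $h\in\mathcal S_n$ and the third for some $f_n\in\mathcal S_n$. Define
\[
\langle h_1,h_2\rangle_n=\mathbb P_nh_1^Th_2+n^{-3}k\,\beta(h_1)^T\beta(h_2).
\]
Since $\sum_lB_l^2\le1$, the empirical Gram matrix of the B-splines is within $O_P(n^{-1/2})$ of its mean in Frobenius norm, and the vector $(\mathbb P_nB_l\varepsilon)_l$ has norm $O_P(n^{-1/2})$. Hence, uniformly on $\mathcal S_n$,
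\begin{equation}\label{gram}
\langle h_1,h_2\rangle_n-\langle h_1,h_2\rangle_g=O_P(k/\sqrt n)\|h_1\|_2\|h_2\|_2,\qquad\mathbb P_nh^T\varepsilon=O_P(\sqrt{k/n})\|h\|_2 .
\end{equation}
By conjugacy, $\langle h,\hat f\rangle_n=\mathbb P_nh^TY$ for $h\in\mathcal S_n$. Also $f=\hat f+\sigma n^{-1/2}\zeta$, where given $\sigma$ and the data $\zeta$ is standard Gaussian in $(\mathcal S_n,\langle\cdot,\cdot\rangle_n)$. As $k^{-m}\ll n^{-1/2}$, we have uniformly in $h$
\begin{equation}\label{normal}
\langle h,\hat f-f_n\rangle_n=\mathbb P_nh^T\varepsilon+o_P(n^{-1/2})\|h\|_2 .
\end{equation}
Thus $\|\hat f-f_n\|_2=O_P(\sqrt{k/n})$. The posterior of $\sigma^2$ is inverse gamma with shape $a_0+nd/2$ and scale
\[
b_0+\tfrac n2\big\{\mathbb P_n\|Y-f_n\|^2+n^{-3}k\|\beta(f_n)\|^2-\langle\hat f-f_n,\hat f-f_n\rangle_n\big\}=\tfrac n2\{d\sigma_0^2+o_P(1)\}.
\]
So $\sigma^2=\sigma_0^2+o_P(1)$ and $\|f-\hat f\|_2=O_P(\sqrt{k/n})$. Both $f$ and $\hat f$ are therefore within $O_P(\epsilon_n)$ of $f_0$ in $C^s$, where $\epsilon_n=k^{s+1}/\sqrt n$ and $\sqrt n\epsilon_n^2\to0$.

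Let $\gamma_n$ be the columnwise $g$-orthogonal projection of $\gamma$ on $\mathcal S_n$, so that $\|\gamma_n-\gamma\|_2\to0$. By \eqref{gram}, \eqref{normal} and $k^{3/2}\ll\sqrt n$,
\[
\Gamma(\hat f-f_0)=\langle\gamma_n,\hat f-f_n\rangle_g+O(k^{-m})=\mathbb P_n\gamma_n^T\varepsilon+o_P(n^{-1/2})=\mathbb P_n\gamma^T\varepsilon+o_P(n^{-1/2}).
\]
The first assertion now follows from Lemma \ref{lin} and Taylor's formula.

Let $\tilde\gamma_n$ represent $\Gamma$ on $\mathcal S_n$ with respect to $\langle\cdot,\cdot\rangle_n$. By \eqref{gram}, $\|\tilde\gamma_n-\gamma_n\|_2=o_P(1)$ and $V_n:=\langle\tilde\gamma_n,\tilde\gamma_n\rangle_n=V(u)+o_P(1)$. Put
\[
\xi=\sqrt n\,\Gamma(f-\hat f),\qquad h_n=\tilde\gamma_nV_n^{-1},\qquad f_\perp=f-n^{-1/2}h_n\xi .
\]
Then $\Gamma(h_n)=I_p$ and $\Gamma(f_\perp-\hat f)=0$. The function $h_n\xi/\sigma$ is the orthogonal projection of $\zeta$ on the columns of $\tilde\gamma_n$. Hence, given $\sigma$ and the data, $\xi\sim N(0,\sigma^2V_n)$ is independent of $f_\perp$. Consider
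\[
\Phi_n(x)=\sqrt n\{\vartheta(f_\perp+n^{-1/2}h_nx)-\vartheta(\hat f)\}.
\]
Since $\|h_n\|_{C^s}=O_P(k^{s+1/2})$, Lemma \ref{lin} gives, uniformly on any fixed ball,
\[
\Phi_n(x)-x=O_P(\sqrt n\epsilon_n^2)=o_P(1),\qquad D\Phi_n(x)-I_p=O_P(\epsilon_nk^{s+1/2})=o_P(1).
\]
So with probability tending to one $\Phi_n$ is a diffeomorphism on the ball. Change variables and take the ball large. It follows that the law of $\Phi_n(\xi)$, given $\sigma$, $f_\perp$ and the data, converges in probability to $N(0,\sigma_0^2V(u))$ in total variation. Integrating over $\sigma$ and $f_\perp$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{nec}]
We prove slightly more. Let $Q$ be any smooth $d(r+1)\times p$ function such that
\begin{equation}\label{Q}
\int(j^rz)^TQ=\int z^TuM\qquad\text{for all smooth }z.
\end{equation}
By density \eqref{Q} extends to $z\in\mathcal H^r$. If $v\in Z_r(t)$, then $z=\phi v\,1_{[0,t]}$ lies in $\mathcal H^r$ and $j^rz=J_rv\,1_{[0,t]}$. Therefore
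\begin{equation}\label{cut}
v^T\int_0^tJ_r^TQ=v^TK(t)M .
\end{equation}
Taking $Q=WJ_r$ gives \eqref{star}. The other statements follow from $W\succeq0$.
\end{proof}

Theorems \ref{suff} and \ref{lmi} rest on the following converse.

\begin{lemma}\label{build}
Let $r\ge1$, and suppose that $J_{r-1}$ satisfies the hypothesis of Theorem \ref{suff}(a) or of Theorem \ref{lmi}. Let $u\in\mathcal U$, let $S$ be a smooth positive definite $p\times p$ function on $[0,1]$, and put $\Sigma(t)=\int_0^tw_sS$ and $M=\Sigma(1)$. If \eqref{star} holds, then $u$ is the instrument of a regular weight $w_sW_0$ of degree $r$, with $W_0$ smooth and positive definite on $[0,1]$.
\end{lemma}
\begin{proof}
In both cases $J_r$ has rank $p$ everywhere. Indeed, if $J_r(t)v=0$ with $v\ne0$, then $J_{r-1}v$ has a double zero at $t$. In the square case so does $\det J_{r-1}$.

Using a fixed cutoff function, choose a smooth $U$ that equals the $r$-fold integral of $uM$ from $0$ near $0$, and the $r$-fold integral from $1$ near $1$. Then $U$ is divisible by $w_s$, and $uM-U^{(r)}$ vanishes near both ends. Let $Q^0$ have first block $uM-U^{(r)}$, last block $(-1)^rU$ and all other blocks zero. It is divisible by $w_s$, and it satisfies \eqref{Q} by integration by parts.

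Put $\Delta(t)=\Sigma(t)-\int_0^tJ_r^TQ^0$. Then $\Delta(0)=0$, $\Delta(1)=M-\int\phi^TuM=0$, and $\Delta'$ is divisible by $w_s$. So $\Delta$ is divisible by $w_{s+1}$. By \eqref{star} and \eqref{cut}, $v^T\Delta(t)=0$ for $v\in Z_r(t)$. We now solve $J_{r-1}^T\Xi=\Delta$, taking in the two cases respectively
\[
\Xi=J_{r-1}(J_{r-1}^TJ_{r-1})^{-1}\Delta,\qquad\Xi=\frac{\adj(J_{r-1})^T\Delta}{\det J_{r-1}}.
\]
At a zero $t_i$ of the determinant the columns of the adjugate lie in $Z_r(t_i)$, so the numerator vanishes there. Since the zero is simple, $\Xi$ is smooth. In both cases it is divisible by $w_{s+1}$.

Let $Q=Q^0+\binom{\Xi'}{0}+\binom{0}{\Xi}$, with zero blocks of size $d\times p$. Then
\[
(j^rz)^TQ=(j^rz)^TQ^0+\big\{(j^{r-1}z)^T\Xi\big\}'.
\]
Hence $Q$ satisfies \eqref{Q}, and $J_r^TQ=J_r^TQ^0+\Delta'=w_sS$. Moreover $Q=w_s\bar Q$ with $\bar Q$ smooth, so $J_r^T\bar Q=S$. Define
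\[
W_0=\bar QS^{-1}\bar Q^T+I-J_r(J_r^TJ_r)^{-1}J_r^T\succeq0 .
\]
If $x^TW_0x=0$, then $x=J_rv$ for some $v$ and $0=\bar Q^Tx=Sv$, so $x=0$. Finally $w_sW_0J_r=Q$ and $\int J_r^TQ=M$, which gives \eqref{reg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
(a) Condition \eqref{star} is empty, so Lemma \ref{build} applies with $S=I_p$.

(b) Let $\mathcal O\supset\mathcal K$ be the open set of $\tau$ for which $f_\tau$ exists on $[0,1]$ and the rank condition holds. The function $u_*$ is obtained from a uniquely solvable linear boundary value problem, so it is smooth in $(t,\tau)$. The formulas in Lemma \ref{build} with $u=u_*$ and $S=I_p$ then give a smooth function $W_0(t,\tau)$ on $[0,1]\times\mathcal O$. The flow map $(t,\tau)\mapsto(t,j^{q-1}f_\tau(t),\theta)$ is a diffeomorphism of this set onto a relatively open subset of $[0,1]\times\R^{dq}\times\R^p$. Take a smooth $\chi:\mathcal O\to[0,1]$ with compact support and $\chi=1$ on $\mathcal K$. Define
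\[
A(t,j^{q-1}f_\tau(t),\theta)=\big\{\chi(\tau)W_0(t,\tau)+(1-\chi(\tau))I\big\}^{1/2}
\]
on the range of the flow map, and $A=I$ elsewhere. Then $A$ is smooth and positive definite. Since $F_r$ vanishes along solutions, the derivatives of $A$ do not enter \eqref{hess}. So the weight of $w_s\|AF_r\|^2$ at $\tau_0\in\mathcal K$ is $w_sW_0(\cdot,\tau_0)$. Admissibility follows from identifiability, as $A$ is invertible.
\end{proof}

To justify Remark \ref{pilot}, let $\vartheta(f;\tau)$ be the minimizer for the weight $w_sW_0(\cdot,\tau)$. As in Lemma \ref{lin} it is jointly smooth near $(f_0,\tau_0)$. Since $\vartheta(f_0;\tau)\equiv\theta_0$, its derivative in $\tau$ vanishes at that point. The stated pilot satisfies $\tilde\tau-\tau_0=O_P(\epsilon_n)$, by Lemma \ref{lin} for degree $0$. Hence all Taylor remainders in the proof of Theorem \ref{bvm} keep their orders when $\vartheta$ is replaced by $\vartheta(\cdot\,;\tilde\tau)$.

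\begin{proof}[Proof of Theorem \ref{lmi}]
For necessity take $\Sigma_i=\Sigma(t_i)$ in Lemma \ref{nec}. The inequalities are strict because $J_r$ has rank $p$ and $W\succ0$ on $(0,1)$. For sufficiency put $t_0=0$, $t_{l+1}=1$, $\Sigma_0=0$ and $\Sigma_{l+1}=M$. Take smooth $b_i\ge0$ supported in $(t_{i-1},t_i)$ with $\int w_sb_i=1$. For small $\epsilon>0$ the function
\[
S=\epsilon I_p+\sum_{i=1}^{l+1}b_i\Big(\Sigma_i-\Sigma_{i-1}-\epsilon I_p\int_{t_{i-1}}^{t_i}w_s\Big)
\]
is positive definite and satisfies $\int_0^{t_i}w_sS=\Sigma_i$. Now apply Lemma \ref{build}.
\end{proof}

The lower bounds are obtained by letting $\phi$ approach a very irregular limit. Let $\mathcal E$ be one of the following finite sets of $d\times p$ matrices:
\begin{itemize}
\item[(i)] the matrices $\pm e_ie_a^T$, $i\le d$, $a\le p$;
\item[(ii)] a basis of the space of row vectors, when $d=1$ and $p\ge2$.
\end{itemize}
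Let $\phi^0:[0,1]\to\mathcal E$ be measurable and take each value on a set of positive measure in every interval. To obtain such a function, list the pairs consisting of a rational interval and a value. Successively assign the value to a nowhere dense compact subset of the interval that has positive measure and misses the earlier subsets. Use any fixed value elsewhere. The columns of $\phi^0$ are linearly independent, so $\I(\phi^0)\succ0$. Note also that $\I$ is continuous on $L_2$.

\begin{lemma}\label{rigid}
Let $u$ be continuous with $\int(\phi^0)^Tu=I_p$, put $K(t)=\int_0^t(\phi^0)^Tu$, and let $M$ be a $p\times p$ matrix. If $p\ge2$ and $K(t)M$ is symmetric for all $t$, or if $p=1$ and $KM$ is nondecreasing, then $M=0$.
\end{lemma}
\begin{proof}
Let $p\ge2$. Differentiation shows that, for each $E\in\mathcal E$, the matrix $E^Tu(t)M$ is symmetric for a dense set of $t$, and hence for all $t$. If $xy^T$ is symmetric and $x\neq0$, then $y$ is a multiple of $x$. So each row of $u(t)M$ is a multiple of every member of a basis, and therefore $uM=0$. If $p=1$, the same argument gives $\pm e_i^Tu(t)M\ge0$, and again $uM=0$. Thus $M=\int(\phi^0)^TuM=0$.
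\end{proof}

\begin{lemma}\label{blow}
Let $\phi_k\in\mathscr C$ converge to $\phi^0$ in $L_2$. Suppose that there is a basis of $\R^p$ with the following property. For each member $b$ and each $t\in(0,1)$ there are $t_k\to t$ and $v_k\in Z_r(t_k;\phi_k)$ with $v_k\to b$. Then $\lambda_r(\phi_k)\to\infty$.
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, there are regular weights of degree $r$ whose instruments $u_k$ have bounded $V(u_k)$. Scale the weights so that $\tr M_k=1$. By \eqref{coer} we may assume that $u_k\to u$ uniformly and $M_k\to M$. Then $\tr M=1$, $\int(\phi^0)^Tu=I_p$ and $K_k\to K$ uniformly.

The paths $\Sigma_k$ are nondecreasing and lie between $0$ and $I_p$. By Helly's theorem we may assume that they converge pointwise to a symmetric nondecreasing path $\Sigma$. At a continuity point $t\in(0,1)$ of $\Sigma$, monotonicity gives $\Sigma_k(t_k)\to\Sigma(t)$ whenever $t_k\to t$. Passing to the limit in \eqref{star} gives $b^T\Sigma(t)=b^TK(t)M$ for all members $b$ of the basis. So the continuous function $KM$ agrees with $\Sigma$ on a dense set, and it is therefore symmetric and nondecreasing. Lemma \ref{rigid} gives $M=0$, a contradiction.
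\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
We repeatedly use the fact that finite jets of a smooth function can be prescribed at finitely many points at the cost of an arbitrarily small change in $L_2$. One adds polynomials multiplied by narrow bump functions. In parts (a) and (b), $\phi^0$ is of type (i).

\emph{(a), upper bound.} Let $r=\lfloor p/d\rfloor+1$, so that $dr\ge p+1$. The rank condition is open. For density, add to $\phi$ a $d\times p$ polynomial $\delta$ of degree less than $r$. For each $t$, such a polynomial is determined by $j^{r-1}\delta(t)$, which is arbitrary. The $dr\times p$ matrices of rank less than $p$ form a finite union $\mathcal D$ of manifolds of codimension at least $dr-p+1\ge2$. The set of $\delta$ for which the rank condition fails is a smooth image of $[0,1]\times\mathcal D$ in a space of dimension $drp$, so it has measure zero. Theorem \ref{suff} now gives the upper bound.

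\emph{(a), lower bound.} Let $dr\le p-2$, which is equivalent to $r<\lceil(p-1)/d\rceil$. With $J=J_{r-1}(t)$ put
\[
\Omega(t)=\det(JJ^T)I_p-J^T\adj(JJ^T)J,
\]
and put $\Omega=I_p$ if $r=0$. The columns of $\Omega(t)$ lie in $Z_r(t)$, and they span it when $J$ has full row rank. Let $\tilde K(t)=\int_0^t\phi^T\G\phi$. For a finite set $\mathcal T\subset(0,1)$ consider the linear map on $p\times p$ matrices
\[
\Psi_{\phi,\mathcal T}(C)=\Big(\Omega(t)^T\{\tilde K(t)C-C^T\tilde K(t)^T\}\Omega(t)\Big)_{t\in\mathcal T}.
\]

Suppose that $\lambda_r=1$. By \eqref{coer} and \eqref{pyth} there are regular weights with $u_k\to u_*$ uniformly, and after scaling we may assume that $M_k\to M\ne0$. By \eqref{star}, $\Omega^TK_kM_k\Omega$ is symmetric. Since $K_k\to\tilde K\I^{-1}$, we get $\Psi_{\phi,\mathcal T}(\I^{-1}M)=0$. So $\lambda_r>1$ whenever $\Psi_{\phi,\mathcal T}$ is injective.

For fixed $\mathcal T$, the number $\det(\Psi_{\phi,\mathcal T}^T\Psi_{\phi,\mathcal T})$ is continuous in $\phi$ and is a polynomial along every line in the space of smooth functions. If it is nonzero for one $\phi$, it is therefore nonzero on an open dense set. It remains to find one injective map.

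Choose smooth $\phi_k\to\phi^0$ in $L_2$ and finite sets $\mathcal T_k$ as follows. For each pair $a\ne b$, every interval of length $1/k$ contains a point of $\mathcal T_k$ at which $J_{r-1}$ has full row rank and has zero columns in positions $a$ and $b$. This is possible because $dr\le p-2$. For $r=0$ only the spacing of $\mathcal T_k$ is required. Suppose that each $\Psi_{\phi_k,\mathcal T_k}$ has a null vector $C_k$ of norm one. Along a subsequence $C_k\to C\neq0$, and $\tilde K_k$ converges uniformly to the corresponding function $\tilde K^0$ for $\phi^0$. At the chosen points the $(a,b)$ and $(b,a)$ entries of $\tilde K_kC_k$ agree. So $\tilde K^0(t)C$ is symmetric for every $t$. Lemma \ref{rigid} with $u=\G\phi^0\,\I(\phi^0)^{-1}$ and $M=\I(\phi^0)C$ gives $C=0$, a contradiction.

\emph{(b).} It is enough to take $r=\lfloor p/d\rfloor$. We construct nonempty open sets $\mathcal O_k\subset\mathscr C$ such that every sequence $\phi_k\in\mathcal O_k$ satisfies the hypotheses of Lemma \ref{blow} with the basis $e_1,\ldots,e_p$. It then follows that $\inf_{\mathcal O_k}\lambda_r\to\infty$.

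Choose a smooth function within $1/k$ of $\phi^0$ in $L_2$ that has, for each $a$, a point $t_*$ of the following kind in every interval of length $1/k$.
\begin{itemize}
\item If $r=0$, there is no requirement.
\item If $1\le dr<p$, then $J_{r-1}(t_*)$ has full row rank and its $a$th column is zero.
\item If $dr=p$, then the $a$th column of $J_{r-1}(t_*)$ is zero, its other columns are $e_1,\ldots,e_{p-1}$, and the last entry of $\phi^{(r)}(t_*)e_a$ is $1$. Then $Z_r(t_*)$ is spanned by $e_a$, and $\det J_{r-1}$ has derivative $\pm1$ at $t_*$, so it changes sign there.
\end{itemize}
In each case every sufficiently close $\phi$ has a point $t$ within $1/k$ of $t_*$ at which $Z_r(t)$ contains a vector within $1/k$ of $e_a$. Only finitely many points $t_*$ are needed, so a small neighborhood of the chosen function serves as $\mathcal O_k$.

\emph{(c), the value $p+1$.} This follows from (a) and (b).

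\emph{(c), the value $p$.} First let $p\ge2$. Let $\psi(x)$ be the row with entries $\cos ix$ and $\sin ix$ for $1\le i\le\lfloor p/2\rfloor$, together with $1$ if $p$ is odd. These form a fundamental system of a linear ODE, so $j^{p-1}\psi$ is invertible everywhere. The last column $\nu(x)$ of its inverse spans $\ker j^{p-2}\psi(x)$. Differentiating its defining relations shows that $\psi^{(i)}\nu^{(l)}$ is $0$ for $i+l<p-1$ and $\pm1$ for $i+l=p-1$. Hence the values of $\nu$ span $\R^p$.

Take $\phi^0$ of type (ii), with $\mathcal E$ chosen among the values of $\psi$. Choose smooth $x_k$ with $x_k'>0$ that increase by at least $2\pi$ on every interval of length $1/k$ and satisfy $\psi\circ x_k\to\phi^0$ in $L_2$. To do so, approximate $\phi^0$ by an $\mathcal E$-valued step function with short steps. Keep $x_k$ almost constant on most of each step, and let it make at least one fast full turn between steps. By the chain rule the Wronskian of $\psi\circ x_k$ has no zero, and $Z_{p-1}(t)$ is spanned by $\nu(x_k(t))$. On a sufficiently small neighborhood $\mathcal O_k$ of $\psi\circ x_k$, Theorem \ref{suff} gives $\kappa\le p$. Lemma \ref{blow}, with a basis of values of $\nu$, gives $\inf_{\mathcal O_k}\lambda_{p-1}\to\infty$. So $\kappa=p$ on $\mathcal O_k$ for large $k$.

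For $p=1$ take $\phi=2t-1+\epsilon$, for which
\[
\G\phi=w_q\{2t-1+(2q+1)\epsilon\}/(2q+1)!.
\]
For small $\epsilon>0$, the product $\phi\,\G\phi$ is negative somewhere, but it has a positive integral on each side of the simple zero of $\phi$. These properties are open. Lemma \ref{nec} with $r=0$ gives $\kappa\geq1$, and Theorem \ref{lmi} gives $\kappa\le1$.

\emph{(c), the value $p-1$.} By (a) it suffices to prove that $\kappa\le p-1$ near $\bar\phi=(1,t,\ldots,t^{p-1}/(p-1)!)$. In this part subscripts on $\phi$ denote entries. For $\phi$ near $\bar\phi$ and $0\le i\le p-1$, define operators of order $i$ through Wronskians:
\[
P_iz=\mathrm{Wr}(\phi_1,\ldots,\phi_i,z)/\mathrm{Wr}(\phi_1,\ldots,\phi_{i+1}).
\]
The kernel of $P_i$ is spanned by $\phi_1,\ldots,\phi_i$, and $P_i\phi_{i+1}=1$. At $\bar\phi$ we have $P_iz=z^{(i)}$. We seek a weight given by the quadratic form $\sum_ia_i(P_iz)^2$, with each $a_i/w_{q+i}$ smooth and positive. For such a weight the left side of \eqref{reg} is $\int zy$, where
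\begin{equation}\label{tri}
y_l=\sum_{i<l}P_i^*(a_iP_i\phi_l),\qquad l=1,\ldots,p,
\end{equation}
and $M=\int\phi^Ty$. At $\bar\phi$ take $a_i=w_{q+i}$. Each $y_l$ is then $w_q$ times a polynomial of degree less than $p$. So $LL^*y=\bar\phi C$ for a constant matrix $C$, and $y=\G\bar\phi\,C=u_*\bar M$, where $\bar M\succ0$ is the matrix $M$ of this weight.

For nearby $\phi$ put $y=u_*(\phi)\bar M$, so that $\int\phi^Ty=\bar M$ is symmetric. We solve \eqref{tri} for $a_0,a_1,\ldots$ in turn. Its equation number $i+1$ reads
\[
P_i^*a_i=b_i,\qquad b_i:=y_{i+1}-\sum_{i'<i}P_{i'}^*(a_{i'}P_{i'}\phi_{i+1}),
\]
and we impose zero Cauchy data at $0$. By induction $b_i$ is divisible by $w_q$. For $l\le i$, integration by parts and equation number $l$ give $\int\phi_lb_i=\int\phi_ly_{i+1}-\int\phi_{i+1}y_l=0$. So $b_i$ is orthogonal to $\ker P_i$, and Green's formula shows that $a_i$ also has zero Cauchy data at $1$. The differential equation then shows that $a_i$ is divisible by $w_{q+i}$. The quotient depends continuously on $\phi$ and equals $1$ at $\bar\phi$, so it is positive nearby. We have found a regular weight of degree $p-1$ with instrument $u_*$.
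\end{proof}

\begin{proof}[Proof of Theorem \ref{osc}]
The losses are unaffected by rescaling time and by constant factors in $g$. So we work on $[0,T]$ with $g=1$. We have
\[
\phi=(f_0^2-1)f_0',\qquad Lh=h''+\theta_0\{(f_0^2-1)h\}'+h,\qquad L^*u=u''-\theta_0(f_0^2-1)u'+u .
\]
By Li\'enard's theorem \citep[Section 3.8]{Perko}, the periodic orbit is unique and symmetric about the origin, and $f_0'$ vanishes only at the two extreme values $f_0=\pm a$.

We recall the classical argument that $a>1$ and that the orbit is hyperbolic. The function $E=f_0^2+(f_0')^2-1$ satisfies $E'=-2\theta_0(f_0^2-1)(f_0')^2$, so periodicity forces $a>1$. Next, $\min(E,0)$ is nondecreasing and periodic, so $E\ge0$. A zero of $E$ would have $E'=0$ and hence $(f_0,f_0')=(\pm1,0)$, which is impossible. Integrating $(\log E)'$ over a period gives $\int_0^\rho(f_0^2-1)=\int_0^\rho(f_0^2-1)^2/E>0$. By Liouville's formula the nontrivial Floquet multiplier lies in $(0,1)$. Thus $\ker L$ is spanned by $f_0'$ and an exponentially decaying function $z$. By the implicit function theorem the orbit and its period are analytic in $\theta$. The period tends to $2\pi$ as $\theta\to0$ and to infinity as $\theta\to\infty$ \citep{Grasman}, so the zeros of $\rho'$ are isolated.

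\emph{Two differentiations.} The zeros of $\phi$ occur where $f_0=\pm1$ or $f_0=\pm a$. There $\phi'$ equals $2f_0(f_0')^2$ or $-(a^2-1)f_0$, respectively, and neither vanishes. So $J_1$ has rank one everywhere, and Theorem \ref{suff} gives $\kappa\le2$.

\emph{The information.} Write the periodic solutions as $y(t/\rho(\theta),\theta)$, with $y$ smooth and of period one in its first argument. Their derivative in $\theta$ at $\theta_0$ is $-(\rho'/\rho)\,tf_0'(t)+O(1)$, and $\I$ is its squared $L_2[0,T]$ distance from $\ker L$. Clearly $\I\lesssim T^3$. For any $b\in\R$ we have $|t-b|\gtrsim T+|b|$ on one of the two outer quarters of $[0,T]$. Hence for large $T$, uniformly in $b$,
\[
\int_0^T(t-b)^2(f_0')^2\gtrsim T(T^2+b^2),\qquad\Big(\int_0^T(t-b)f_0'z\Big)^2\Big/\int_0^Tz^2\lesssim1+b^2 .
\]
So the squared distance of $tf_0'$ from $\ker L$ is at least of order $T^3$. If $\rho'(\theta_0)\ne0$, it follows that $\I\asymp T^3$.

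\emph{At most one differentiation.} It remains to show that the infimum of $V(u)$ is of order $1/T$ for degrees $0$ and $1$. The weight $w(t)=w_2(t/T)$ of degree $0$ has $u=w\phi/\int_0^Tw\phi^2$, and so $V(u)\lesssim T/T^2$.

Conversely, let $u$ be the instrument of a regular weight of degree $1$. Call an interval between consecutive zeros of $f_0'$ a swing. The zeros of $\phi$ divide each swing $B\subset[0,T]$ into three intervals, on which $\phi$ has alternating signs. By Lemma \ref{nec}, $\phi u$ has a nonnegative integral over each of them. We claim that these three inequalities imply
\begin{equation}\label{poinc}
\|u\|_{\mathcal H^2(B)}\le C\|L^*u\|_{L_2(B)} .
\end{equation}
If not, there are functions $u_k$ satisfying them with $\|u_k\|_{\mathcal H^2(B)}=1$ and $L^*u_k\to0$ in $L_2(B)$. A subsequence converges in $C^1$, and then in $\mathcal H^2$, to a nonzero solution $u_\infty$ of $L^*u_\infty=0$ that satisfies the same inequalities. Since $u_\infty$ cannot vanish on an interval, $\phi u_\infty>0$ somewhere inside each of the three intervals. So $u_\infty$ has two zeros in the interior of $B$. But $f_0'(t)\exp\{\theta_0\int_0^t(f_0^2-1)\}$ solves the same equation and has no zero there. This contradicts Sturm's separation theorem and proves \eqref{poinc}.

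By periodicity one constant $C$ serves for all swings. The same estimate holds on the two incomplete swings at the ends of the window, by Gronwall's inequality, since $u$ and $u'$ vanish at $0$ and $T$. Summing the squared estimates gives $\|u\|_2^2\lesssim V(u)$ uniformly in large $T$. Therefore
\[
1=\Big(\int_0^T\phi u\Big)^2\lesssim T\,V(u),
\]
which completes the proof.
\end{proof}

\end{document}
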